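# The Query Complexity of Non-Convex Sampling on an Arbitrary Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a density $\pi\propto e^{-f}$ on a known convex body $\mathcal C\subset\mathbb R^d$ of radius $R$, when $f$ is $L$-smooth and possibly non-convex. The available guarantees for projected and penalized Langevin algorithms contain a factor $e^{\Theta(LR^2)}$ whatever the shape of $\mathcal C$. We determine, for every convex body, how many evaluations of $f$ and $\nabla f$ are needed. The answer is a packing number $\mathsf N$, which counts linear tilts of a well-conditioned log-concave measure on $\mathcal C$ whose barycenters stay far apart. Up to a universal rescaling of $L$, about $\mathsf N$ queries are necessary, and $\mathrm{poly}(\mathsf N,d,LR^2,1/\varepsilon)$ queries suffice for total variation error $\varepsilon$. The lower bound hides one well in one of $\mathsf N$ places, so up to polynomial factors this is the only source of hardness on any convex body. As an application, for $LR^2\lesssim d$ the factor $e^{\Theta(LR^2)}$ becomes $\exp(\tilde\Theta(\sqrt{LR^2}))$ on the sum of an $\ell_1$ ball and a strongly convex set. On an ellipsoid the exponent is, up to a logarithm, the number of semi-axes of length $\gtrsim\sqrt{d/L}$.

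## 1. Introduction

Let $\mathcal C\subset\mathbb R^d$ be a convex body contained in a ball of radius $R$. The constrained sampling problem asks for a sample from

$$\pi_f(dx)=Z_f^{-1}e^{-f(x)}\mathbf 1_{\mathcal C}(x)\,dx .$$

In Bayesian learning, $\mathcal C$ is chosen by the user, for example as a norm constraint on the parameters. The potential $f$ carries the data and is expensive to evaluate.

For convex $f$, polynomial bounds are known for projected and proximal Langevin algorithms (Bubeck et al., 2018; Brosse et al., 2017). For non-convex $f$, Lamperski (2021) analyzed projected Langevin dynamics. Gürbüzbalaban, Hu and Zhu (2022) replaced the constraint by the penalty $\mathrm{dist}(x,\mathcal C)^2/\delta$ and obtained guarantees that require nothing of $f$ beyond $L$-smoothness. Their proof uses the shape of the constraint. The projection onto a strongly convex set is a strict contraction away from the set, so the penalized potential is strongly convex there. The remaining region is handled by the Holley–Stroock principle, as in Ma et al. (2019), at a cost of $e^{\Theta(LR^2)}$.

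This factor is superpolynomial once $LR^2\gg\log d$. It cannot be removed for projected Langevin Monte Carlo, even on an interval (arXiv:2612.19641). Yet sampling on an interval is easy by other means. So these bounds leave open which constraint sets make non-convex sampling tractable, and how hard the problem is on the others.

### 1.1 Our Approach and Contributions

We start from the contraction property used by Gürbüzbalaban et al., and replace the projection by its analogue at positive temperature. This is the map that sends a linear tilt of a strongly log-concave measure on $\mathcal C$ to the barycenter of the tilted measure. Let $\mathsf N$ be the size of the largest well-separated set of tilts on which this map fails to contract strongly. Our contributions are as follows.

- We prove that, for every convex body, the query complexity is polynomially equivalent to $\mathsf N$, up to constant factors in $L$ (Theorem 2.3). A quantity defined only through log-concave measures therefore governs the non-log-concave problem.
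- We give a multiscale search that reaches every mode of the target with probability $1/\mathrm{poly}$ (Proposition 2.7). It reuses the gradients recorded along one Langevin trajectory to explore all nearby tilts. It also runs all scales at once, so that the costs of the scales telescope.
- We show how to correct the weights of the modes, without assuming a mixture structure or a lower bound on those weights (Proposition 2.10).
- We bound $\mathsf N$ through the modulus of convexity of $\mathcal C$, and obtain the exponents in Table 1.

| Constraint set | Upper bound | Lower bound | Source |
|---|---|---|---|
| Any convex body | $e^{O(LR^2)}$ | none | Gürbüzbalaban et al. (2022) |
| Any convex body | $\mathsf N^{O(1)}$ | $\Omega(\mathsf N)$ | Theorem 2.3 |
| $\ell_1$ ball plus a strongly convex set, $LR^2\lesssim d$ | $e^{O(\sqrt{LR^2\log d})}$ | $e^{\Omega(\sqrt{LR^2})}$ | Corollary 3.2 |
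| Ellipsoid with $k$ semi-axes $\gtrsim\sqrt{d/L}$ | $(2+LR^2)^{O(k)}$ | $e^{\Omega(k)}$ | Corollary 3.3 |

*Table 1: Query complexity for $L$-smooth $f$, omitting polynomial factors and constant rescalings of $L$.*

We count only queries to $f$. Computation involving $\mathcal C$ alone is unrestricted, and we make no claim about running time. The universal constants are very large and have not been optimized.

### 1.2 Related Work

He and Zhang (2025) showed that on $\mathbb R^d$, with second moment at most $M$ and $LM\ge d$, the query complexity is $(LM/(d\varepsilon))^{\Theta(d)}$. Holzmüller and Bach (2023) studied rates for smooth potentials on a cube. Guo et al. (2026) and Zhou and Suzuki (2026) treat targets satisfying functional inequalities, and Vempala and Wibisono (2026) treat non-convex sets. We know of no earlier characterization that holds for each convex body separately.

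Several of our tools come from earlier work. Lower bounds by hidden wells appear in Ge et al. (2018) and He and Zhang (2025). Our local Markov chain is the proximal sampler of Lee et al. (2021). The balance between separation and cardinality in the definition of $\mathsf N$ follows Le Cam (1973). The greedy rule in the search is modeled on the partitioning scheme of Talagrand (2014).

To weigh the modes we use simulated tempering (Marinari and Parisi, 1992) along a stochastic localization path (Eldan, 2013; El Alaoui and Montanari, 2022), analyzed by potential theory (Bovier and den Hollander, 2015). Two works are close to this step. Koehler et al. (2025) start a chain with few slow eigenfunctions from samples of the target. Lee and Santana-Gijzen (2025) temper towards given warm starts, assuming a mixture whose components keep their weight under tilting. Neither samples nor such a mixture are available here.

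Appendix A lists our notation, and the proofs are in Appendix D.

## 2. Main Results

**Assumption 2.1.** The set $\mathcal C\subset\mathbb B(0,R)$ is compact and convex with non-empty interior. The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth.

We assume no bound on $\nabla f(0)$ or on the inner radius of $\mathcal C$. A query at $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$. Let $\mathsf Q(L,\varepsilon)$ be the least number of queries with which a randomized algorithm that knows $\mathcal C$ can sample within total variation distance $\varepsilon$ of $\pi_f$, for every $L$-smooth $f$. Put $\Lambda=2+LR^2$.

For $t>0$, let $\mathcal G_t$ be the class of $t/2$-strongly convex, $2t$-smooth functions on $\mathbb R^d$. For $V\in\mathcal G_t$ and $u\in\mathbb R^d$, define

$$\mu_u(dx)\propto e^{-V(x)+t\langle u,x\rangle}\mathbf 1_{\mathcal C}(x)\,dx,\qquad m_V(u)=\int x\,\mu_u(dx).$$

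For $V=t\|\cdot\|^2/2$, the mode of $\mu_u$ is the projection of $u$ onto $\mathcal C$, and $m_V$ is a smoothed projection.

**Definition 2.2.** A set $U\subset\mathbb R^d$ of $N$ points is *flat* for $V\in\mathcal G_t$ if, for all distinct $u,u'\in U$,

$$\|m_V(u)-m_V(u')\|\ge 2^{-12}\|u-u'\|\qquad\text{and}\qquad t\|u-u'\|^2\ge 2^{56}\log(2N).$$

We write $\mathsf N(t)$ for the largest size of a set that is flat for some $V\in\mathcal G_t$.

The barycenters of a flat set lie in $\mathcal C$ and are $\sqrt{\log(2N)/t}$-separated. Hence $1\le\mathsf N(t)\le e^{4tR^2}$.

**Theorem 2.3.** There is a universal constant $C$ such that, under Assumption 2.1 and for every $\varepsilon\in(0,1/4]$,

$$0.7\,\mathsf N(2^{-27}L)-1\ \le\ \mathsf Q(L,\varepsilon)\ \le\ \left(\frac{d\,\Lambda\,\mathsf N(2^{18}L)}{\varepsilon}\right)^{C}.$$

For instance, take a sequence of bodies with $LR^2\le\mathrm{poly}(d)$. Then $\mathsf Q(aL,1/4)$ is polynomial in $d$ for every fixed $a>0$ if and only if the same holds for $\mathsf N(aL)$. The two inequalities are Propositions 2.5 and 2.10.

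### 2.1 Lower Bound by Hidden Wells

Squared distance penalties let us dig a smooth well around any convex set.

**Lemma 2.4.** Let $f_0$ be $L_0$-smooth. Let $A_1,\dots,A_N$ be closed convex sets at mutual distance greater than $2\rho$, with $\pi_{f_0}(A_i)\ge e^{-p}$ for all $i$. Then

$$\mathsf Q\big(L_0+8(p+3)\rho^{-2},\,1/4\big)\ge 0.7N-1 .$$

The distances within a flat set may span many scales. We join its tilts into one smooth potential by a Moreau envelope, and then apply Lemma 2.4.

**Proposition 2.5.** For every $t>0$, $\ \mathsf Q(2^{27}t,1/4)\ge0.7\,\mathsf N(t)-1$.

### 2.2 Locating the Modes

In Sections 2.2 and 2.3 we fix $t=2^{18}L$. Let

$$g(x)=f(x)+\tfrac s2\|x\|^2-\langle\theta,x\rangle,\qquad 0\le s\le 2L,\quad\theta\in\mathbb R^d. \tag{1}$$

Then $V=g+t\|\cdot\|^2/2$ belongs to $\mathcal G_t$. We write $\mu_y$ and $m(y)$ for its tilts and their barycenters. The proximal sampler is the kernel

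$$P_g(x,\cdot)=\mathbb E\,\mu_{x+\xi/\sqrt t},\qquad \xi\sim\mathcal N(0,I_d).$$

It is reversible with respect to $\pi_g$, but may mix exponentially slowly.

Part (a) of the next lemma learns the barycenter map on a whole ball with polynomially many queries. Part (b) turns closeness of barycenters into closeness of samples, using one source of noise for all tilts.

**Lemma 2.6.** Let $0<\zeta\le2^{-16}$. Each of the following takes $\mathrm{poly}(d,\Lambda,1/\zeta)$ queries.

(a) Given $y$ and $r\ge t^{-1/2}$, one can compute a continuous function $\hat m$ such that, with probability at least $1-\zeta$,
$$\sup_{z\in\mathbb B(y,r)}\|\hat m(z)-m(z)\|\le2^{-12}r .$$

(b) Given $z$ and a Brownian motion $B$, one can compute a point $\hat X(z)\in\mathcal C$ with the following property. For every $y$ there is $X(y)\sim\mu_y$, constructed from $B$ and independent randomness without reference to $z$, such that with probability at least $1-2\zeta$,
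$$\|X(y)-\hat X(z)\|\le\sqrt{2\|y-z\|\,\|m(y)-m(z)\|}+C\sqrt{\log(1/\zeta)/t}.$$

With this lemma, one can halve the distance to an unknown trajectory of $P_g$ by guessing among at most $\mathsf N(t)$ tilts. Guessing uniformly at each scale would cost $\mathsf N(t)^{O(\log\Lambda)}$. We avoid this loss by running several staggered searches, with the finer ones guiding the guesses of the coarser ones.

Let $n$ be the least positive integer with $2^n\ge2R\sqrt t$, and put $\Gamma_g=P_g^{2n}$.

**Proposition 2.7.** For $\delta\in(0,1/2)$ there is $M\le(\Lambda\mathsf N(t)/\delta)^C$ with the following property. For each $g$ in (1) there is a probability measure $q\ll\pi_g$ such that

$$\Gamma_g(x,A)\le M\,q(A)+\delta\qquad\text{for all }x\in\mathcal C\text{ and all Borel sets }A .$$

Sampling from $q$ takes $\mathrm{poly}(d,\Lambda,\mathsf N(t),1/\delta)$ queries and at most $2n$ steps of $P_g$.

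Since $q$ does not depend on $x$, the chain has few slow directions.

**Corollary 2.8.** Let $\mathcal H_g\subset L^2(\pi_g)$ be the span of the eigenfunctions of $\Gamma_g$ with eigenvalue at least $1/2$. These functions are continuous. If $M$ is as in Proposition 2.7 with $\delta\le1/64$, then $\dim\mathcal H_g\le16M^2$.

### 2.3 Weighing the Modes

The measure $q$ reaches the modes of $\pi_f$, but with the wrong weights. To correct them, we connect a point $X\in\mathcal C$ to a log-concave measure. Let $T=\lceil10^4d^2\Lambda^2\rceil$, let $B$ be a Brownian motion, and for $0\le j\le T$ set

$$s_j=2Lj/T,\qquad\theta_j=s_jX+B_{s_j},\qquad g_j=f+\tfrac{s_j}2\|\cdot\|^2-\langle\theta_j,\cdot\rangle,\qquad\nu_j=\pi_{g_j}. \tag{2}$$

Thus $\nu_0=\pi_f$, and $\nu_T$ is strongly log-concave. We call the path *regular* if $|g_{j+1}-g_j|\le\log2$ on $\mathcal C$ for all $j<T$.

Fix $k<T$ and positive numbers $c_k,\dots,c_T$ with $c_T=1$. Put $W_j=c_jZ_{g_j}/Z_{g_T}$. The *tempering chain* on $\{k,\dots,T\}\times\mathcal C$ moves from $(j,x)$ as follows.

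- With probability $1/3$, it updates $x$ by $\Gamma_{g_j}$.
- With probability $1/3$ each, it proposes level $j'=j\pm1$. It accepts with probability $\min\{1,c_{j'}e^{-g_{j'}(x)}/(c_je^{-g_j(x)})\}$, and rejects levels out of range.

This chain is reversible for the measure $w(j,dx)=W_j\nu_j(dx)$.

Let $G$ be independent of the chain, with $\mathbb P(G=i)=\kappa(1-\kappa)^i$ for $i\ge0$. An *excursion* starts at level $T$ from $\nu_T$ and runs for $G$ steps. It outputs its final position if it ends at level $k$ and has not been at level $T$ after time $0$. Otherwise it outputs nothing. Let $\sigma$ be the hitting time of level $T$, and define

$$h_j(x)=\mathbb P_{(j,x)}(\sigma\le G).$$

For a finite-dimensional space $\mathcal H$ of continuous functions and a measure $\nu$, put

$$\ell_{\mathcal H,\nu}(x)=\sup\Big\{\phi(x)^2:\ \phi\in\mathcal H,\ \int\phi^2d\nu\le1\Big\}.$$

Expanding in an orthonormal basis gives $\int\ell_{\mathcal H,\nu}\,d\nu\le\dim\mathcal H$. Let $\ell_j$ be this function for $\mathcal H=\mathcal H_{g_j}+\mathcal H_{g_{j+1}}$ and $\nu=\nu_{j+1}$. Let $\Pi_j$ be the orthogonal projection of $L^2(\nu_j)$ onto $\mathcal H_{g_j}$.

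**Lemma 2.9.** The output of an excursion has the sub-probability law $\kappa W_kh_k\,\nu_k$. Suppose also that the path is regular and all $W_j\ge1$, and let $D=\kappa\sum_jW_j$. Then, for every $x\in\mathcal C$,

$$\|h_k-\Pi_kh_k\|_{L^2(\nu_k)}^2\le6D,\qquad|\Pi_kh_k(x)-1|\le11\,T\sqrt{D\max_{j<T}\ell_j(x)} .$$

If $X\sim\pi_f$, then the conditional law of $X$ given $\theta_0,\dots,\theta_{j+1}$ is $\nu_{j+1}$. So the single point $X$ has moderate $\ell_j(X)$ at every level, however the modes split or merge along the path. The lemma then shows that excursions reach the mode of $X$ with a known normalization. Combining many paths gives the sampler.

**Proposition 2.10.** For $\varepsilon\in(0,1/4]$, $\ \mathsf Q(L,\varepsilon)\le(d\Lambda\mathsf N(t)/\varepsilon)^C$.

## 3. Examples

Curvature of $\mathcal C$ forces the barycenter map to contract, with a strength proportional to the dimension. The proof adapts the Prékopa–Leindler argument of Arias-de-Reyna et al. (1998).

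**Lemma 3.1.** Let $\omega:\mathbb R^d\to[0,\infty)$ be convex and satisfy

$$\tfrac12(x+x')+\omega(x-x')\,(\mathcal C-\mathcal C)\subset\mathcal C\qquad\text{for all }x,x'\in\mathcal C .$$

Suppose $t\operatorname{tr}\operatorname{Cov}(\pi_V)\le d/4$ for all $V\in\mathcal G_t$. If $u,u'$ belong to a flat set for $V\in\mathcal G_t$ and $v=m_V(u)-m_V(u')$, then

$$\omega(v)\le2^{28}\,t\|v\|^2/d .$$

In the first example, the flat directions of the body change from place to place.

**Corollary 3.2.** Let $\mathcal C=\mathcal P+\mathcal D\subset\mathbb B(0,R)$, where $\mathcal P$ is the convex hull of $J\ge2$ points and $\mathcal D$ is an intersection of balls of radius $R$. If $LR^2\le cd$, then

$$\mathsf Q(L,\varepsilon)\le(d/\varepsilon)^C\exp\big(C\sqrt{LR^2\log J}\big).$$

If moreover $\mathcal P=\{\|x\|_1\le R/2\}$, then $1+\mathsf Q(L,1/4)\ge c\exp(c\sqrt{LR^2})$.

When $\mathcal D$ is a point, the upper bound can also be obtained by covering $\mathcal C$ and using rejection sampling. That approach fails when $\mathcal D$ is a ball of radius $R/2$, because the covering numbers of $\mathcal C$ at the relevant scales are then exponential in $d$.

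**Corollary 3.3.** Let $\mathcal C$ be an ellipsoid with semi-axes $R=a_1\ge\dots\ge a_d$, and let $k(L)=\#\{i:La_i^2\ge d\}$. Then

$$c\,e^{c\,k(cL)}-1\le\mathsf Q(L,\varepsilon)\le(d/\varepsilon)^C\Lambda^{C(1+k(CL))}.$$

## 4. Conclusion

We characterized the query complexity of smooth non-convex sampling on every convex body, up to polynomial factors and a constant rescaling of the smoothness. The complexity is set by the number of places in which a well can be hidden, and this number can be read from the barycenters of log-concave measures on the body. We leave open the optimal exponent in Theorem 2.3, the extension to stochastic gradients, and the question of which bodies admit a matching bound on running time.

## Appendix A. Notations

The Euclidean norm is $\|\cdot\|$, and $\mathbb B(y,r)$ is the closed ball. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The letters $c,C,C_1,\dots$ denote positive universal constants, and $\mathrm{poly}$ denotes a universal polynomial. We fix a point $x_0\in\mathcal C$.

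## Appendix B. Known Results

**Strong log-concavity.** For $V\in\mathcal G_t$, the Brascamp–Lieb (1976) inequality gives $\operatorname{Cov}(\mu_u)\preceq(2/t)I_d$ for all $u$. This bounds the Hessian of the logarithmic Laplace transform. Hence $m_V$ is $2$-Lipschitz, and for all $\theta,u,u'$ and every law $\nu$ with mean $\bar\nu$,

$$\log\int e^{\langle\theta,x-m_V(u)\rangle}d\mu_u\le\frac{\|\theta\|^2}t,\qquad \mathrm{KL}(\nu\|\mu_u)\ge\frac t4\|\bar\nu-m_V(u)\|^2,\qquad \mathrm{KL}(\mu_u\|\mu_{u'})\le t\|u-u'\|^2. \tag{3}$$

**Composite sampling** (Gopi et al., 2022, Theorem 2.3). Let $F$ be convex and $K$-Lipschitz on $\mathcal C$, and let $\psi$ be $\alpha$-strongly convex. One can sample $\pi_{F+\psi}$ within total variation distance $\zeta$ in
$$O\Big(\tfrac{K^2}\alpha\log^2\tfrac{K^2(d/\alpha+R^2)}\zeta\Big)$$
steps. In expectation, each step uses $O(1)$ values of $F$ and $O(1)$ samples from Gaussian tilts of $\pi_\psi$.

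**Reflected diffusions** (Tanaka, 1979; Ambrosio et al., 2009). The equation $dX_s=b_s\,ds+\sqrt2\,dB_s$ with normal reflection in $\mathcal C$ can be solved pathwise, including when $b_s$ is a Lipschitz function of $X_s$. Two solutions with the same $B$ satisfy

$$d\|X_s-X_s'\|^2\le2\langle X_s-X_s',\,b_s-b_s'\rangle\,ds. \tag{4}$$

For $b_s=-\nabla V(X_s)$ with $V$ smooth and convex, the process is reversible for $\pi_V$, with Dirichlet form $\int\|\nabla\phi\|^2d\pi_V$. The spectral theorem, applied to the coordinate functions, gives $\mathbb E\|X_s-X_0\|^2\le2ds$ at stationarity.

**Gaussian concentration** (Bogachev, 1998, Section 4.5). Suppose a functional of Brownian motion satisfies $|\Phi(B+\phi)-\Phi(B)|\le K\|\dot\phi\|_{L^2}$ for all Cameron–Martin paths $\phi$. Then $\mathbb P(\Phi>\mathbb E\Phi+a)\le e^{-a^2/(2K^2)}$.

## Appendix C. Technical Lemmas

**Lemma C.1.** Let $V=f+\frac s2\|\cdot\|^2-\langle\theta,\cdot\rangle$ with $s\ge2L$. With $\mathrm{poly}(d,\Lambda,1/\zeta)$ queries, one can sample $\pi_V$ within total variation distance $\zeta$. With as many queries, one can estimate $Z_V$ within a factor $1\pm\zeta$ with probability at least $1-\zeta$.

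A *corner* of a box in $\mathbb R^k$ is a product of one outer third of each of its sides.

**Lemma C.2.** Let $f_0$ be affine, and consider a box in $\mathbb R^k$ whose sides have length at least $a$. Suppose the first $k$ coordinates of $\pi_{f_0}$ give mass at least $e^{-C_1k}$ to each corner. Then $\mathsf Q(C_2/a^2,1/4)\ge0.7e^{k/8}-1$, where $C_2$ depends only on $C_1$.

## Appendix D. Technical Proofs

### Proof of Lemma 2.4

Put $H=p+3$ and $S_{i,a}(x)=(\mathrm{dist}(x,A_i)-a\rho)_+^2$. This is the squared distance to a convex set, so it is convex and $2$-smooth. Define

$$b_i=H-\frac H{\rho^2}\big(2S_{i,0}-4S_{i,1/2}+2S_{i,1}\big).$$

Then $b_i\ge0$, $b_i=H$ on $A_i$, and $b_i=0$ outside $O_i=\{\mathrm{dist}(\cdot,A_i)\le\rho\}$. The sets $O_i$ are disjoint. As a difference of two convex $8H/\rho^2$-smooth functions, $b_i$ is $8H/\rho^2$-smooth. For $f_i=f_0-b_i$ we have $\pi_{f_i}(O_i)\ge e^3/(1+e^3)>0.95$.

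An algorithm with error $1/4$, run on $f_i$, outputs a point of $O_i$ with probability at least $0.7$. Its runs on $f_i$ and $f_0$ agree until the first query in $O_i$. So the run on $f_0$ has a query or its output in $O_i$ with probability at least $0.7$. Summing over $i$, the number of queries plus one is at least $0.7N$. $\square$

### Proof of Proposition 2.5

Let $u_1,\dots,u_N$ be flat for $V$. Write $\mu_i=\mu_{u_i}$, $m_i=m_V(u_i)$, $p_{ij}=t\|u_i-u_j\|^2$ and $\alpha=2^{-26}$. Flatness gives $\frac t4\|m_i-m_j\|^2\ge\alpha p_{ij}$. The function $l_i=\log(d\mu_i/d\pi_V)$ is affine with gradient $tu_i$, and we extend it to $\mathbb R^d$.

*The sets.* Let
$$A_i=\{x:\ l_i(x)-l_j(x)\ge\alpha p_{ij}/2\text{ for all }j\}.$$
Under $\mu_i$, the mean of $l_i-l_j$ is $\mathrm{KL}(\mu_i\|\mu_j)\ge\alpha p_{ij}$. By (3), it is sub-Gaussian with variance proxy $2p_{ij}$. Hence

$$\mu_i(A_i^c)\le\sum_{j\ne i}e^{-\alpha^2p_{ij}/16}\le\tfrac12 .$$

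For $x\in A_i$ and $x'\in A_j$, adding the defining inequalities gives $t\langle u_i-u_j,x-x'\rangle\ge\alpha p_{ij}$. Therefore $\|x-x'\|\ge\alpha\|u_i-u_j\|\ge4\rho$, where $\rho=\sqrt{\log(2N)/t}$.

*The potential.* The Moreau envelope

$$\varphi(x)=\min_z\Big\{\max_i\Big[l_i(z)+\frac{\alpha t}2\|u_i\|^2\Big]+\frac t{2\alpha}\|x-z\|^2\Big\}$$

is $t/\alpha$-smooth. Write the inner maximum as a maximum over probability vectors $\lambda$, and exchange it with the minimum. This gives

$$\varphi(x)=\max_\lambda\sum_{i,j}\lambda_i\lambda_j\Big[\frac{l_i(x)+l_j(x)}2+\frac{\alpha p_{ij}}4\Big].$$

In particular,
$$\max_il_i\le\varphi\le\max_{i,j}\Big[\frac{l_i+l_j}2+\frac{\alpha p_{ij}}4\Big].$$
With $\bar\mu=\mu_{(u_i+u_j)/2}$, we obtain from (3)

$$-\log\int e^{(l_i+l_j)/2}d\pi_V=\frac{\mathrm{KL}(\bar\mu\|\mu_i)+\mathrm{KL}(\bar\mu\|\mu_j)}2\ge\frac t{16}\|m_i-m_j\|^2\ge\frac{\alpha p_{ij}}4 .$$

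Thus $\int e^\varphi d\pi_V\le N^2$, while $\int_{A_i}e^\varphi d\pi_V\ge\mu_i(A_i)\ge1/2$. So $f_0=V-\varphi$ satisfies $\pi_{f_0}(A_i)\ge1/(2N^2)$. Lemma 2.4 now applies with smoothness at most $(2+2^{26}+56)t\le2^{27}t$. $\square$

### Proof of Lemma 2.6

The function $g$ is $\gamma t$-smooth with $\gamma=2^{-16}$. Choose a horizon $S$ and a step $\eta$ such that

$$4Re^{-tS/2}+\sqrt{2d\eta}\le\zeta/\sqrt t,\qquad S/\eta\le\mathrm{poly}(d,\Lambda,1/\zeta).$$

Then $t\eta\le1$. Write $\underline s=\eta\lfloor s/\eta\rfloor$. We use three reflected processes, all driven by $B$.

| Process | Start | Drift |
|---|---|---|
| $X^z$ | independent sample of $\mu_z$ | $-\nabla g(X^z_s)-t(X^z_s-z)$ |
| $\hat X^y$ | $x_0$ | $-\nabla g(\hat X^y_{\underline s})-t(\hat X^y_s-y)$ |
| $\hat X^{y,z}$ | $x_0$ | $-\nabla g(\hat X^y_{\underline s})-t(\hat X^{y,z}_s-z)$ |

The first process is stationary. The second costs $\lceil S/\eta\rceil$ queries. The third reuses the gradients of the second, so it is available for all $z$ with no further queries.

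By (4), two solutions with drifts $e_s-tX_s$ and $e_s'-tX_s'$ satisfy

$$\|X_s-X_s'\|\le e^{-ts}\|X_0-X_0'\|+\int_0^se^{-t(s-v)}\|e_v-e_v'\|\,dv .$$

Hence $z\mapsto\hat X_s^{y,z}$ is $1$-Lipschitz, and $\hat X^{y,y}=\hat X^y$. Put $a(s)=\mathbb E\|\hat X_s^{y,z}-X_s^z\|$ and $b=\|y-z\|+\sqrt{2d\eta}$. The triangle inequality through $\hat X^{y,z}_{\underline v}$ and $X^z_{\underline v}$ gives $\mathbb E\|\hat X^y_{\underline v}-X_v^z\|\le b+a(\underline v)$. So

$$a(s)\le2Re^{-ts}+\gamma t\int_0^se^{-t(s-v)}\big(b+a(\underline v)\big)dv .$$

Induction over the grid intervals yields $a(s)\le4Re^{-ts/2}+2\gamma b$. In particular,

$$\mathbb E\|\hat X_S^{y,z}-X_S^z\|\le\zeta/\sqrt t+2^{-15}\|y-z\|. \tag{5}$$

(a) Let $\hat m(z)$ be the average of independent copies of $\hat X_S^{y,z}$. By (5), its bias on $\mathbb B(y,r)$ is at most $2^{-14}r$. Take a $2^{-15}r$-net of this ball with $e^{O(d)}$ points. By Hoeffding's inequality, $\mathrm{poly}(d,\Lambda,1/\zeta)$ copies make $\|\hat m-\mathbb E\hat m\|\le2^{-13}r$ on the net with probability at least $1-\zeta$. Both $\hat m$ and $\mathbb E\hat m$ are $1$-Lipschitz, so passing from the net to the ball adds at most $2^{-14}r$.

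(b) Set $\hat X(z)=\hat X_S^z$ and $X(y)=X_S^y$. By (5) and Markov's inequality, $\|\hat X_S^z-X_S^z\|\le t^{-1/2}$ with probability at least $1-\zeta$. For $\Delta_s=X_s^y-X_s^z$, inequality (4) gives

$$d\|\Delta_s\|^2\le\big(-t\|\Delta_s\|^2+2t\langle y-z,\Delta_s\rangle\big)ds .$$

Both processes are stationary, so $\mathbb E\Delta_s=m(y)-m(z)$ for all $s$. Hence

$$\mathbb E\|\Delta_S\|^2\le4R^2e^{-tS}+2\|y-z\|\,\|m(y)-m(z)\| .$$

By (4) again, changing the two starting points changes $\|\Delta_S\|$ by at most $4Re^{-tS/2}\le t^{-1/2}$. Shifting $B$ by $\phi$ changes it by at most $2\sqrt{2/t}\,\|\dot\phi\|_{L^2}$. Gaussian concentration, conditionally on the starting points, finishes the proof. $\square$

### Proof of Proposition 2.7

Write $N=\mathsf N(t)$. For a large constant $C_1$, set

$$\zeta=\frac{2^{-16}\delta}{n^2N^{28}},\qquad p=C_1\log(1/\zeta),\qquad r_k=2^{n-k}\sqrt{p/t}\quad(0\le k\le n).$$

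Note that $r_0\ge2R$.

**Step 1: the search.** We maintain a finite set of nodes. Each node $v$ has a position $x_v\in\mathcal C$, a level $k(v)$ and a weight. Round $\tau=0,\dots,2n-2$ consists of the following operations.

1. If $\tau<n$, add a *root* with position $x_0$, level $0$ and weight $1$.
2. Draw one $\xi\sim\mathcal N(0,I_d)$, and put $y_v=x_v+\xi/\sqrt t$ for every node. Using Lemma 2.6(a) with fresh randomness, compute an estimate $\hat m_v$ of $m$ on $\mathbb B(y_v,2r_{k(v)})$.
3. Process the nodes in order of decreasing level. For each node $v$, with $r=r_{k(v)}$, build a set $\mathcal Z_v\subset\mathbb B(y_v,2r)$ of points with integer scores as follows.
   - Call a point *admissible* if its image under $\hat m_v$ is more than $2^{-8}r$ from the images of all points already in $\mathcal Z_v$.
   - Call a current node $w$ a *refinement* of $v$ if $k(w)\ge k(v)+14$ and $\|y_w-y_v\|\le2r$.
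   - Examine the refinements in order of decreasing $\Psi(w)$. Add $y_w$ with score $\Psi(w)$ whenever it is admissible.
   - Then add admissible points of the ball with score $1$, until none is left.
   - Let $\Psi(v)$ be the sum of the scores.
4. Draw one Brownian motion $B$. Replace each node $v$ by one child for each $z\in\mathcal Z_v$. The child has position $\hat X(z)$, level $k(v)+1$, and the weight of $v$ times $\mathrm{score}(z)/\Psi(v)$. Drop children of weight less than $N^{-28}$ before computing their positions. Set aside children of level $n$ as *leaves*, with birth time $\tau+1$.

The descendants of one root at one level have total weight at most $1$. So there are at most $n^2N^{28}$ non-leaf nodes in total and at most $nN^{28}$ leaves. This gives the query bound.

To sample from $q$, choose a uniformly random leaf, with birth time $\tau\le2n-1$, and apply $P_g^{2n-\tau}$ to its position. If there is no leaf, apply $P_g$ to $x_0$.

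Except with probability $n^2N^{28}\zeta$, every $\hat m_v$ has error at most $2^{-11}r_{k(v)}$. We assume this in Steps 2 and 3.

**Step 2: $\Psi(v)\le N$ for every node.** We construct, by induction on decreasing level, a set $U(v)\subset\mathbb B(y_v,3r_{k(v)})$ of $\Psi(v)$ points such that any two distinct points $u,u'$ of it satisfy

$$\|m(u)-m(u')\|\ge2^{-12}\|u-u'\|,\qquad\|u-u'\|\ge2^{-10}r_n. \tag{6}$$

Let $r=r_{k(v)}$. For $z\in\mathcal Z_v$, put $U_z=U(w)$ if $z$ was added as $y_w$, and $U_z=\{z\}$ otherwise. Then $U_z\subset\mathbb B(z,3\cdot2^{-14}r)$. Let $U(v)=\bigcup_zU_z$.

If $u\in U_z$ and $u'\in U_{z'}$ with $z\ne z'$, then, since $m$ is $2$-Lipschitz,

$$\|m(u)-m(u')\|\ge(2^{-8}-2\cdot2^{-11}-12\cdot2^{-14})\,r\ge2^{-9}r .$$

It follows that $2^{-10}r\le\|u-u'\|\le6r$. So the union is disjoint and (6) holds.

For large $C_1$ we have $2^{-20}p\ge2^{56}\log(2N+2)$. If $\Psi(v)>N$, then any $N+1$ points of $U(v)$ would form a flat set, contradicting the definition of $N$.

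**Step 3: some leaf is close to the chain.** Fix $x\in\mathcal C$ and set $X_0=x$. In round $\tau$, put $Y=X_\tau+\xi/\sqrt t$ and $X_{\tau+1}=X(Y)$, using the same $\xi$ and $B$ as the search. Then $(X_\tau)$ is a Markov chain with kernel $P_g$ in the joint filtration. The search does not depend on this chain.

For the analysis we follow one line of descendants from each root, and call its current node a *guide*. We maintain the invariant

$$\|x_v-X_\tau\|=\|y_v-Y\|\le r_{k(v)}\qquad\text{for every guide }v .$$

It holds for the roots. The guides present in a round have distinct levels.

Let $v$ be a guide and $r=r_{k(v)}$. Among the guides whose level exceeds $k(v)$ and is congruent to it modulo $14$, let $w$ be the one of smallest level.

- If $w$ exists, the invariant shows that it is a refinement of $v$. By the order of examination, some $z\in\mathcal Z_v$ has $\mathrm{score}(z)\ge\Psi(w)$ and $\|\hat m_v(z)-\hat m_v(y_w)\|\le2^{-8}r$.
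- If $w$ does not exist, put $\Psi(w)=1$. Since $Y$ is not admissible at the end, some $z\in\mathcal Z_v$ has $\|\hat m_v(z)-\hat m_v(Y)\|\le2^{-8}r$.

In both cases $\|z-Y\|\le3r$ and

$$\|m(z)-m(Y)\|\le(2^{-8}+2\cdot2^{-11}+2\cdot2^{-14})\,r\le2^{-7}r .$$

The child of $v$ belonging to $z$ is the next guide, unless it is dropped. The choice of $z$ does not depend on $B$. So Lemma 2.6(b) gives, except with probability $2\zeta$,

$$\|X_{\tau+1}-\hat X(z)\|\le r/4+C\sqrt{\log(1/\zeta)/t}\le r/2 .$$

The invariant is therefore preserved throughout, except with probability $2n^2\zeta$.

In this move, the logarithm of the guide's weight decreases by at most $\log\Psi(v)-\log\Psi(w)$. Within one round, these bounds telescope along each residue class modulo $14$. By Step 2, the total decrease over all guides in a round is at most $14\log N$. Over all rounds it is at most $28n\log N$.

A line is dropped only after its own decrease exceeds $28\log N$. There are $n$ lines, so at least one is never dropped. It ends in a leaf that lies within $r_n$ of the chain at its birth time.

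**Step 4: domination.** Suppose $\|x'-x''\|\le r_n$. Under $\mathcal N(x',I_d/t)$, the log-likelihood ratio against $\mathcal N(x'',I_d/t)$ is Gaussian with mean at most $p/2$ and variance at most $p$. It exceeds $2p$ with probability at most $e^{-p}\le\zeta$. Hence, for $i\ge1$,

$$P_g^i(x',A)\le e^{2p}P_g^i(x'',A)+\zeta .$$

Apply the Markov property at the first time a leaf is born within $r_n$ of the chain. Bounding that leaf's term by the sum over all leaves, we get

$$\Gamma_g(x,A)\le e^{2p}\,\mathbb E\sum_{\text{leaves }v}P_g^{2n-\tau(v)}(x_v,A)+4n^2N^{28}\zeta\le e^{2p}nN^{28}q(A)+\delta,$$

where $\tau(v)$ is the birth time of $v$. Take $M=e^{2p}nN^{28}$. $\square$

### Proof of Corollary 2.8

Let $\mathsf g$ be the density of $\mathcal N(0,I_d/t)$. With respect to $\pi_g$, the kernel $P_g$ has density

$$\int\frac{\mathsf g(y-x)\,\mathsf g(y-x')}{(\pi_g*\mathsf g)(y)}\,dy .$$

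This is symmetric, positive semidefinite and continuous on $\mathcal C\times\mathcal C$. So $\Gamma_g$ is a compact positive operator, and its eigenfunctions with non-zero eigenvalue are continuous.

Write $\Gamma(x,x')$ and $q(x')$ for the densities with respect to $\pi_g$. Put

$$E(x,x')=(\Gamma(x,x')-Mq(x'))_+,\qquad K(x,x')=\min\{\Gamma(x,x'),Mq(x),Mq(x')\}.$$

The row integrals of $E$ are at most $1/64$ by Proposition 2.7, and its column integrals are at most $1$. The Schur test gives $\|E\|_{\rm op}\le1/8$. Since $0\le\Gamma-K\le E+E^\top$ pointwise, $\|\Gamma-K\|_{\rm op}\le1/4$.

Thus each member $\phi$ of an orthonormal eigenbasis of $\mathcal H_g$ has $\langle\phi,K\phi\rangle\ge1/4$. Therefore

$$\frac{\dim\mathcal H_g}{16}\le\|K\|_{\rm HS}^2\le M^2\iint q(x)q(x')\,d\pi_g\,d\pi_g=M^2.\qquad\square$$

### Proof of Lemma 2.9

The restriction of $w$ to level $T$ is $\nu_T$. By reversibility, an excursion of length $i$ outputs a point of $dx$ with probability $W_k\nu_k(dx)\,\mathbb P_{(k,x)}(\sigma=i)$. Multiply by $\kappa(1-\kappa)^i$ and sum over $i$. Since $h_k(x)=\mathbb E_{(k,x)}(1-\kappa)^\sigma$, this proves the first claim.

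Let $\mathsf K$ be the kernel of the tempering chain. We have $h=1$ on level $T$ and $h=(1-\kappa)\mathsf Kh$ elsewhere. So

$$\langle1-h,(I-\mathsf K)(1-h)\rangle_w=\kappa\langle1-h,\mathsf Kh\rangle_w\le D .$$

The left-hand side equals

$$\frac13\sum_jW_j\langle h_j,(I-\Gamma_{g_j})h_j\rangle_{\nu_j}+\frac13\sum_{j<T}\int(h_j-h_{j+1})^2\,d\min\{W_j\nu_j,W_{j+1}\nu_{j+1}\}.$$

Regularity gives $\frac14\le d\nu_j/d\nu_{j+1}\le4$. Since $W_j\ge1$, we obtain

$$\|h_j-\Pi_jh_j\|^2_{\nu_j}\le6D,\qquad\|h_j-h_{j+1}\|^2_{\nu_{j+1}}\le12D .$$

Put $\phi_j=\Pi_jh_j$. Then

$$\|\phi_j-\phi_{j+1}\|_{\nu_{j+1}}\le2\sqrt{6D}+\sqrt{12D}+\sqrt{6D}\le11\sqrt D .$$

The difference $\phi_j-\phi_{j+1}$ lies in $\mathcal H_{g_j}+\mathcal H_{g_{j+1}}$, so $|\phi_j(x)-\phi_{j+1}(x)|\le11\sqrt{D\,\ell_j(x)}$. Sum over $j$ and use $\phi_T=1$. $\square$

### Proof of Proposition 2.10

Write $\pi=\pi_f$. Take $M$ and $q$ from Proposition 2.7, with $g=f$ and $\delta=\varepsilon/64$. Set

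$$M_1=16M^2,\qquad\lambda=\frac{10TM_1}\varepsilon,\qquad\kappa=\frac1{2^{17}T^3\lambda^2},\qquad b=\frac1{32\lambda}.$$

We first analyze an ideal algorithm. In it, log-concave samples are exact and every Monte Carlo estimate meets its stated tolerance. Step 5 removes these assumptions.

**Step 1: one trial.** Draw $X\sim q$ and the path (2). Abandon the trial if the path is not regular. Otherwise choose $c_{T-1},\dots,c_0$ in turn, as follows.

Given $c_{k+1},\dots,c_T$, use the provisional value $c_k'=2c_{k+1}$. By regularity, the corresponding mass satisfies $W_{k+1}\le W_k'\le4W_{k+1}$. By Lemma 2.9, an excursion on the levels $k,\dots,T$ has an output with probability $\kappa a$, where

$$a=W_k'\int h_k\,d\nu_k .$$

From repeated excursions, obtain $\hat a$ with $a-b\le\hat a\le a$. Abandon the trial if $\hat a\le0$. Otherwise set $c_k=c_k'/\hat a$.

Since $h_k\le1$, we have $W_k=W_k'/\hat a\ge1$, whatever $X$ is. A completed trial supplies a tempering chain on all levels, and with it a function $h_0$.

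**Step 2: good trials.** Fix a set $A$ with $\pi(A)\ge\varepsilon$. Let $\ell_A=\ell_{\mathcal H,\nu}$ for $\mathcal H=\mathcal H_f$ and $\nu=\mathbf 1_A\pi$. Call a trial *good for $A$* if the path is regular and

$$X\in A,\qquad\ell_A(X)\le\lambda,\qquad\max_{j<T}\ell_j(X)\le\lambda .$$

On $\mathcal C$ we have

$$|g_{j+1}-g_j|\le3LR^2/T+R\|B_{s_{j+1}}-B_{s_j}\| .$$

The first term is at most $1/3$. By a fourth moment bound, the second exceeds $1/3$ for some $j$ with probability at most $972d^2L^2R^4/T\le0.1$. So for every $X$, the path is regular with probability at least $0.9$.

Suppose for the moment that $X\sim\pi$. By Bayes' formula, $X$ has conditional law $\nu_{j+1}$ given $\theta_0,\dots,\theta_{j+1}$. Corollary 2.8 then gives $\mathbb E\ell_j(X)\le2M_1$ and $\mathbb E[\ell_A(X)\mathbf 1_A(X)]\le M_1$. The trial would be good with probability at least

$$0.9\varepsilon-(2T+1)M_1/\lambda\ge0.6\varepsilon .$$

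Now $\pi=\pi\Gamma_f$, so Proposition 2.7 gives $\int\phi\,d\pi\le M\int\phi\,dq+\delta$ whenever $0\le\phi\le1$. Hence, for $X\sim q$, a trial is good for $A$ with probability at least $\varepsilon/(2M)$.

**Step 3: a good trial covers part of $A$.** We show by downward induction that a good trial is not abandoned and that $W_j\le32\lambda$ for all $j$. At stage $k$, the induction hypothesis gives

$$D\le128\lambda(T+1)\kappa\le\frac1{512\,T^2\lambda}. \tag{7}$$

By Lemma 2.9, $\Pi_kh_k(X)\ge1/2$. Since $\ell_k(X)\le\lambda$,

$$\int h_k\,d\nu_k\ge\|\Pi_kh_k\|_{\nu_k}^2\ge\tfrac14\|\Pi_kh_k\|_{\nu_{k+1}}^2\ge\frac1{16\lambda}=2b .$$

Thus $a\ge2b$, $\hat a\ge a/2$, and $W_k\le2W_k'/a\le32\lambda$. This completes the induction.

The final chain also satisfies (7), so $\Pi_0h_0(X)\ge1/2$. Since $\ell_A(X)\le\lambda$, we get $\int_A(\Pi_0h_0)^2d\pi\ge1/(4\lambda)$. Also $\|h_0-\Pi_0h_0\|_\pi^2\le6D\le1/(16\lambda)$. Therefore $\int_Ah_0^2\,d\pi\ge2b$. As $h_0^2\le b+\mathbf 1_{\{h_0\ge b\}}$, this implies

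$$\pi(A\cap\{h_0\ge b\})\ge b. \tag{8}$$

**Step 4: the sampler.** Run $I=\lceil2M/(b\varepsilon^2)\rceil$ independent trials. Let $\bar h$ be the sum of the functions $h_0$ of the completed trials.

Before each trial, let $A$ be the set where the sum so far is less than $b$. While $\pi(A)\ge\varepsilon$, Step 2 and (8) show that each trial reduces $\pi(A)$ by at least $b\varepsilon/(2M)$ in expectation. So the expected number of trials until $\pi(A)<\varepsilon$ is at most $2M/(b\varepsilon)$. With probability at least $1-\varepsilon$, we therefore end with

$$\pi(\bar h\ge b)\ge1-\varepsilon .$$

Let $W_*\ge1$ be the smallest value of $W_0$ among the completed trials. An *attempt* chooses one of the $I$ trials uniformly and, if that trial was completed, runs one excursion of its final chain. It accepts an output $x$ with probability

$$\frac{W_*}{W_0}\cdot\frac b{\max\{b,\bar h(x)\}}. \tag{9}$$

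By Lemma 2.9, the accepted point has the sub-probability law

$$\frac{\kappa W_*}I\min\{\bar h,b\}\,\pi .$$

Its mass is at least $\kappa b/(2I)$, and its normalization is within total variation distance $\varepsilon$ of $\pi$. We make $\lceil2I/(\kappa b\varepsilon)\rceil$ attempts and return the first accepted point, or $x_0$ if there is none. The total error is at most $3\varepsilon$.

**Step 5: implementation.** We have $W_0=Z_f\,c_0/Z_{g_T}$, and the unknown $Z_f$ cancels in $W_*/W_0$. So Lemma C.1 estimates the first factor of (9). For the second, each $h_0(x)$ is the probability that the chain started at $(0,x)$ reaches level $T$ within $G$ steps, which we estimate by simulation. Hence (9) can be estimated to any inverse-polynomial accuracy at polynomial cost.

Each step of $P_{g_j}$ and each draw from $\nu_T$ is covered by Lemma C.1. All parameters above, and their inverses, are polynomial in $d,\Lambda,\mathsf N(t),1/\varepsilon$. Truncate the geometric times at a polynomial length. Then choose the sampling errors, the errors in (9) and the failure probabilities of the estimates to be small inverse polynomials. The implemented and ideal algorithms can then be coupled to agree with probability at least $1-\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ finishes the proof. $\square$

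### Proof of Lemma 3.1

Assume $u\ne u'$. Absorb the tilt $u'$ into $V$, so that $\mu:=\mu_{u'}=\pi_V$, and let $z$ be the mean of $\mu$. Expectations below are under $\mu$. Define the depth

$$\varrho(x)=\max\{s\in[0,1]:x\in z+(1-s)(\mathcal C-z)\}.$$

By Prékopa's theorem, the function

$$s\mapsto\mu(\varrho\ge s)=(1-s)^d\,\mathbb E\,e^{V(X)-V(X-s(X-z))}$$

is log-concave. Its logarithmic derivative at $0$ is

$$-d+\mathbb E\langle\nabla V(X)-\nabla V(z),X-z\rangle\le-d+2t\operatorname{tr}\operatorname{Cov}(\mu)\le-d/2 .$$

So $\mu(\varrho\ge s)\le e^{-ds/2}$, and $\mathbb Ee^{a\varrho}\le2$ for $a=d/4$.

Let $x,x'\in\mathcal C$ have midpoint $y$, and put $\omega_0=\omega(x-x')$. Comparing diameters gives $\omega_0\le1$. Since $y+\omega_0(y-z)\in\mathcal C$, we have $\varrho(y)\ge\omega_0/(1+\omega_0)\ge\omega_0/2$. For a subgradient $\xi$ of $\omega$ at $v$, this gives

$$2\varrho(y)\ge\omega(v)+\langle\xi,x-x'-v\rangle .$$

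The Prékopa–Leindler inequality, followed by the Gibbs variational principle, now yields

$$\begin{aligned}2\log\mathbb Ee^{a\varrho}&\ge a\omega(v)-a\langle\xi,v\rangle+\log\mathbb Ee^{a\langle\xi,X\rangle}+\log\mathbb Ee^{-a\langle\xi,X\rangle}\\&\ge a\omega(v)-\mathrm{KL}(\mu_u\|\mu).\end{aligned}$$

By (3), $\omega(v)\le\frac4d(2\log2+t\|u-u'\|^2)$. Flatness gives $1\le t\|u-u'\|^2\le2^{24}t\|v\|^2$, and the claim follows. $\square$

### Proof of Corollary 3.2

*Upper bound.* For $y,y'\in\mathcal D$, the ball of radius $\|y-y'\|^2/(8R)$ around their midpoint lies in every ball of radius $R$ containing both points. Hence it lies in $\mathcal D$. Also $\mathcal C-\mathcal C\subset\mathbb B(0,2R)$. So

$$\omega(v)=\mathrm{dist}(v,\mathcal P-\mathcal P)^2/(16R^2)$$

satisfies the inclusion in Lemma 3.1. Take $t=2^{18}L$. For small $c$, the trace condition holds because $tR^2\le d/4$.

Let $\mathcal M$ be the set of barycenters of a flat set of size $N\ge2$. It is $\rho$-separated, with $\rho=\sqrt{\log(2N)/t}$. For small $c$, Lemma 3.1 gives

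$$\mathrm{dist}(v,\mathcal P-\mathcal P)\le\|v\|/16\qquad\text{for all }v\in\mathcal M-\mathcal M .$$

The set $\mathcal P-\mathcal P$ is the convex hull of $J^2$ points of norm at most $2R$. By Maurey's sampling argument, each of its points is within $2R/\sqrt i$ of an average of $i$ of them. So for $r\le R$, it is covered by $\exp(CR^2r^{-2}\log J)$ balls of radius $r/8$.

Consequently, the points of $\mathcal M$ within $2r$ of a given one are covered by that many balls of radius $r$ with centers in $\mathcal M$. Apply this for $r=R,R/2,\dots$ until $r<\rho$. This gives $\log N\le CR^2\rho^{-2}\log J$, and hence $\log N\le C\sqrt{tR^2\log J}$. Now apply Theorem 2.3.

*Lower bound.* Let $1\le k<d$ and $\theta=e_1+\dots+e_{k+1}$. The functional $\langle\theta,\cdot\rangle$ is maximized over $\mathcal P$ on the face $F=\frac R2\mathrm{conv}\{e_1,\dots,e_{k+1}\}$, and over $\mathcal D$ at a single point $y_*$. Take $f_0=-s\langle\theta,\cdot\rangle$. As $s\to\infty$, the measure $\pi_{f_0}$ concentrates near $F+y_*$. It is uniform on each section of $\mathcal C$ parallel to $F$.

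Write a point of $\mathcal C$ as $(1-\beta)x+\beta x'+y$, where $x\in F$, $x'$ is in the convex hull of the other vertices of $\mathcal P$, and $y\in\mathcal D$. As the point approaches $F+y_*$, we have $\beta\to0$ and $y\to y_*$. The section through the point contains $(1-\beta)F+\beta x'+y$ and lies in a shrinking neighborhood of $F+y_*$. So $\pi_{f_0}$ converges weakly to the uniform law on $F+y_*$.

Under this limit, the first $k$ coordinates are uniform on a translate of $\{x\ge0:\sum_ix_i\le R/2\}$. This simplex contains a cube of side $R/(2k)$, and each corner of the cube has mass $3^{-k}k!/k^k\ge(3e)^{-k}$. For large $s$, apply Lemma C.2 with $k=\lfloor c\sqrt{LR^2}\rfloor$. The case $k=0$ is trivial. $\square$

### Proof of Corollary 3.3

Take the axes of $\mathcal C$ as coordinate axes.

*Upper bound.* Let $t=2^{18}L$ and $k=k(2^{33}t)$. The barycenters of a flat set are $c/\sqrt t$-separated in $\mathbb B(0,R)$. If $k\ge d/16$, a volume comparison gives $\mathsf N(t)\le\Lambda^{Ck}$.

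Otherwise, every $V\in\mathcal G_t$ has

$$\operatorname{tr}\operatorname{Cov}(\pi_V)\le2k/t+a_{k+1}^2\le d/(4t).$$

By the parallelogram identity, Lemma 3.1 applies with $\omega(v)=\frac1{16}\sum_iv_i^2/a_i^2$. For a difference $v$ of barycenters of a flat set, it gives

$$\sum_{i>k}v_i^2\le2^{32}a_{k+1}^2\,t\|v\|^2/d\le\|v\|^2/2 .$$

So the first $k$ coordinates of the barycenters are still $c/\sqrt t$-separated, and again $\mathsf N(t)\le\Lambda^{Ck}$. Now apply Theorem 2.3.

*Lower bound.* Let $k=\min\{k(cL),\lfloor d/2\rfloor\}$, and assume $k\ge1$. The first $k$ coordinates of a uniform point in the unit ball have density

$$\frac{\Gamma(d/2+1)}{\pi^{k/2}\,\Gamma((d-k)/2+1)}\,(1-\|x\|^2)^{(d-k)/2}.$$

On $[0,d^{-1/2}]^k$, this is at least $e^{-Ck}d^{k/2}$. After scaling, Lemma C.2 applies with $f_0=0$ and a box with sides $a_i/\sqrt d\ge(cL)^{-1/2}$. $\square$

### Proof of Lemma C.1

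Put $F(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle+\frac L2\|x\|^2$. On $\mathcal C$, this function is convex and $2\sqrt{L\Lambda}$-Lipschitz, with $0\le F\le LR^2$. The function $\psi=V-F$ is an $L$-strongly convex quadratic, known after one query. Sampling its Gaussian tilts on $\mathcal C$ therefore costs no queries.

The theorem of Gopi et al. samples $\pi_{\psi+\beta F}$, for any $\beta\in[0,1]$, with polynomially many expected queries. Truncating by Markov's inequality makes this a worst-case bound. For $k=\lceil\Lambda\rceil$,

$$Z_V=Z_\psi\prod_{i=0}^{k-1}\int e^{-F/k}\,d\pi_{\psi+iF/k}.$$

The number $Z_\psi$ is known and each integrand lies in $[1/e,1]$. Sample averages therefore give the required estimate. $\square$

### Proof of Lemma C.2

By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ corners that pairwise differ in at least $k/4$ coordinates. Their products with $\mathbb R^{d-k}$ are closed convex sets at mutual distance at least $a\sqrt k/6$. Apply Lemma 2.4 with $p=C_1k$ and $\rho=a\sqrt k/13$. $\square$
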